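# On the Horizon Dependence of the Longstaff–Schwartz Algorithm: Sharp Exponential Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Longstaff–Schwartz algorithm learns a stopping rule by regressing, backward in time, the cash flows produced by its own later decisions. Its known error bounds grow exponentially with the number $T$ of exercise dates. We show that this growth is a property of the algorithm and determine its exact rate. Over convex regression classes, approximation and sampling errors are amplified by a factor of order at most $(2/\sqrt3)^T$. No smaller base is valid, even for a put option with two regressors that represent every continuation value exactly. Over arbitrary classes, the exact base is $2$. We also show that, for suitable payoffs, exponential amplification occurs in the Black–Scholes model with the standard Laguerre basis.

## 1 Introduction

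Regression Monte Carlo is the standard learning method for optimal stopping. It estimates the value of continuing at each date by least squares on simulated paths, and stops when the immediate payoff reaches that estimate (Carrière, 1996). Its two main versions differ in the response that they regress. Tsitsiklis and Van Roy (2001) use the estimated value at the next date. Longstaff and Schwartz (2001) use the cash flow realized by the stopping rule learned so far. The second version, which we call LS, is the usual choice in practice and has been reported to accumulate less error (Stentoft, 2014).

The theory of LS does not reflect this experience. Clément et al. (2002) prove consistency for a fixed horizon. Egloff (2005) gives finite-sample bounds for convex regression classes, and Zanger (2013, 2018, 2020) treats general classes. These bounds contain a factor that is exponential in the number $T$ of exercise dates. The usual argument controls the bias of the response by the sum of all later regression errors, which gives $2^T$ at best. Such a factor obstructs complexity guarantees on fine exercise grids (Belomestny et al., 2020). To our knowledge, it has not been determined whether LS can actually behave this way, or whether a better analysis would give a polynomial bound.

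We settle this question. Let $\mathcal L$ be the expected payoff lost by the learned rule, let $\varepsilon$ be the error with which the regression classes approximate the true continuation values, and let $n$ be the number of paths. Our first result is an improved upper bound. For bounded convex classes of pseudo-dimension $v$, with high probability,

$$
\mathcal L\;\lesssim\;\Big(\frac{2}{\sqrt3}\Big)^{T}\Big(\varepsilon+\sqrt{\frac{vT\log n}{n}}\Big).
$$

Without convexity, the same bound holds with base $2$ (Theorem 1).

Our main result is that the base $2/\sqrt3\approx1.155$ cannot be lowered. For every $\theta<2/\sqrt3$, there is a Bermudan put on an underlying $S_t$ for which the regressors $1$ and $S_t$ give $\varepsilon=0$, and yet

$$
\mathcal L\;\gtrsim\;\min\Big\{1,\frac{\theta^T}{\sqrt n}\Big\}
$$

with constant probability (Theorem 2). The worst-case number of paths needed by LS therefore grows exponentially, with base exactly $4/3$. On the same paths, the Tsitsiklis–Van Roy algorithm loses $O(n^{-1/2})$, uniformly in $T$. The base $2$ for nonconvex classes is also exact (Theorem 3).

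Lastly, the instability does not need specially designed dynamics or regressors. In the Black–Scholes model with the weighted Laguerre basis, there are payoffs whose continuation values are all within $e^{-cT}$ of one constant, and on which LS incurs a constant loss however many paths it uses (Theorem 4). Table 1 places these results among earlier analyses.

**Table 1.** Analyses of the Longstaff–Schwartz algorithm.

| | Finite-sample upper bound | Nonconvex classes | Exponential lower bound in $T$ | Exact base |
|---|:-:|:-:|:-:|:-:|
| Clément et al. (2002) | – | – | – | – |
| Egloff (2005) | ✓ | – | – | – |
| Zanger (2013, 2018, 2020) | ✓ | ✓ | – | – |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

*Notes.* Assumptions differ across rows. In particular, we treat only bounded payoffs, while some earlier results allow unbounded ones.

**Additional related work.** Glasserman and Yu (2004) prove lower bounds on the number of paths as a function of the number of basis functions. In our lower bounds the number of basis functions is fixed and the horizon grows. Egloff et al. (2007) study look-ahead schemes that lie between the two algorithms above. In offline reinforcement learning, distribution shift can force every method to use exponentially many samples (Wang et al., 2021). Here each regression uses the true law of the state, and the hard instances are easy for value iteration.

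## 2 Problem Setting

### 2.1 Notation

We write $a_+=\max(a,0)$. For a Markov chain $X_0,\dots,X_T$, the symbols $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ denote the $L^2$ inner product and norm under the law of $X_t$. For a function $f$ of the path, $Pf$ is its expectation and $P_nf$ is its average over $n$ independent paths. Inside $P$ and $P_n$, a function of the state with subscript $t$ is evaluated at $X_t$.

The pseudo-dimension of a class $\mathcal H$ is the VC dimension of the sets $\{(x,y):h(x)>y\}$, $h\in\mathcal H$. We make the usual measurability assumptions on suprema and minimizers.

### 2.2 Optimal Stopping Setup

Stopping at date $t$ pays $g_t(X_t)\in[0,1]$, with any discounting absorbed into $g_t$. The optimal values and continuation values are

$$
V_T=g_T,\qquad C_t(x)=\mathbb E[V_{t+1}(X_{t+1})\mid X_t=x],\qquad V_t=\max(g_t,C_t).
$$

A sequence of functions $h=(h_0,\dots,h_{T-1})$ defines the rule that stops when $g_t\ge h_t$. Its cash flow from date $t$ onward is

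$$
Y_T^h=g_T(X_T),\qquad
Y_t^h=\begin{cases}g_t(X_t)&\text{if }g_t(X_t)\ge h_t(X_t),\\ Y_{t+1}^h&\text{otherwise.}\end{cases}
$$

Set $V_t^h(x)=\mathbb E[Y_t^h\mid X_t=x]$ and $C_t^h(x)=\mathbb E[Y_{t+1}^h\mid X_t=x]$. Then $V_t^h\le V_t$ and $C_t^h\le C_t$. The loss of the rule is

$$
\mathcal L(h)=\mathbb E\big[V_0(X_0)-V_0^h(X_0)\big].
$$

When $h$ depends on training data, these expectations are over a fresh path.

### 2.3 Regression Monte Carlo

Given classes $\mathcal H_0,\dots,\mathcal H_{T-1}$, LS computes

$$
\hat h_t\in\arg\min_{h_t\in\mathcal H_t}P_n\big(h_t-Y_{t+1}^{\hat h}\big)^2,\qquad t=T-1,\dots,0.
$$

The response $Y_{t+1}^{\hat h}$ depends only on the later fits. The same $n$ paths are used at every date. We write $n=\infty$ for the exact version, in which $P$ replaces $P_n$.

Longstaff and Schwartz restrict each regression to paths with a positive immediate payoff. All payoffs in our lower bounds are positive, so those results apply under either convention.

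The Tsitsiklis–Van Roy algorithm (TvR) computes fits $\tilde h_t$ in the same way. Its response is $g_T(X_T)$ when $t=T-1$, and $\max(g_{t+1},\tilde h_{t+1})(X_{t+1})$ at earlier dates.

## 3 Main Assumptions and Preliminary Results

The upper bounds use two standard assumptions.

**Assumption 1 (Complexity).** Each $\mathcal H_t$ has pseudo-dimension at most $v\ge1$ and consists of functions bounded in absolute value by $B\ge1$. The minima defining LS are attained.

**Assumption 2 (Approximation).** There are deterministic $h_t^*\in\mathcal H_t$ with $\|h_t^*-C_t\|_t\le\varepsilon$ for every $t<T$.

Assumption 2 concerns the optimal continuation value $C_t$. The regression target of LS is instead $C_t^{\hat h}$, which changes with the later fits and need not be close to $\mathcal H_t$.

Because paths are reused, the response also depends on the sample. As in Egloff (2005), we handle this with a bound that is uniform over stopping rules.

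**Proposition 1 (Uniform deviation bound).** There is a universal constant $c_0$ with the following property. Suppose that Assumptions 1 and 2 hold. Let $n\ge16$, $\alpha\in(0,1)$, and

$$
r=c_0B\sqrt{\frac{vT\log n+\log(1/\alpha)}{n}}. \tag{1}
$$

With probability at least $1-\alpha$, for all $h\in\prod_s\mathcal H_s$ and all $t<T$, both functions

$$
f^{(1)}=(h_t-Y_{t+1}^h)(h_t^*-h_t),\qquad f^{(2)}=(h_t-Y_{t+1}^h)^2-(h_t^*-Y_{t+1}^h)^2
$$

satisfy $|P_nf-Pf|\le r\|h_t-h_t^*\|_t+r^2$.

The proof is in Appendix A.

## 4 Main Results

### 4.1 Upper Bounds

We track the value gap $V_t-V_t^{\hat h}$. The first lemma bounds it by two one-sided errors.

**Lemma 1 (Value gap at one date).** For every $h$ and $t<T$, pointwise,

$$
0\le V_t-V_t^h\le (C_t-h_t)_+ + (h_t-C_t^h)_+ .
$$

The two differences on the right sum to $C_t-C_t^h$, the error inherited from later dates. If $h_t$ is the projection of $C_t^h$ onto a linear space containing $C_t$, they are also orthogonal. The second lemma bounds the effect of taking their positive parts.

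**Lemma 2 (One-step amplification).** Let $a,b\in L^2$, $r\ge0$, and $d=\|a+b\|$.

1. If $\langle a,b\rangle\ge-r\|a\|-r^2$, then $\|a_++b_+\|\le\frac{2}{\sqrt3}(d+2r)$.
2. If $\|b\|^2\le d^2+r\|a\|+r^2$, then $\|a_++b_+\|\le2(d+2r)$.

Least squares over a convex class gives the first hypothesis, and least squares over any class gives the second.

**Theorem 1 (Upper bounds).** Suppose that Assumptions 1 and 2 hold, and let $n$, $\alpha$ and $r$ be as in Proposition 1. Put $\rho=2/\sqrt3$ if every $\mathcal H_t$ is convex, and $\rho=2$ otherwise. With probability at least $1-\alpha$,

$$
\mathcal L(\hat h)\le15\,\rho^T(\varepsilon+r).
$$

For $n=\infty$, the bound holds with $r=0$ and requires neither boundedness nor finite pseudo-dimension.

### 4.2 Matching Lower Bounds

The inequality behind Lemma 2(1) is tight when $(a,b)$ is a positive multiple of $(1,1)$ or of $(2,-1)$. In the first case the inherited error is kept. In the second, a premature stop doubles it. Orthogonality permits doubling on a set that carries one ninth of the squared error, which multiplies the total squared error by $\frac89+\frac49=\frac43$. The next theorem comes arbitrarily close to this factor at every date.

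By a *put instance* we mean a finite-state problem with payoff $g_t(X_t)=(1-S_t)_+$, where $S_t\in[\frac14,\frac34]$ is a function of $X_t$. Each regression is ordinary least squares on $1$ and $S_t$.

**Theorem 2 (Exact base for linear regression).** For every $\theta\in(1,2/\sqrt3)$, there are constants $c,K,n_0>0$ such that the following hold for all $T\ge2$ and $n\ge n_0$.

**(a) Sampling error.** There is a put instance with $C_t\equiv\frac12$ for every $t<T$ on which, with probability at least $1/3$,

$$
\mathcal L(\hat h)\ge c\min\{1,\theta^Tn^{-1/2}\}\qquad\text{and}\qquad\mathcal L(\tilde h)\le Kn^{-1/2}.
$$

**(b) Approximation error.** For every $\varepsilon>0$, there is a put instance with $|C_t-\frac12|\le\varepsilon$ for every $t<T$ on which, with probability at least $9/10$,

$$
\mathcal L(\hat h)\ge c\min\{1,\theta^T\varepsilon\}\qquad\text{and}\qquad\mathcal L(\tilde h)\le K\varepsilon .
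$$

Part (b) also holds for $n=\infty$.

On these events, all LS fits take values in $[0,1]$. The lower bounds therefore also hold for the convex class of affine functions of $S_t$ with values in $[0,1]$. This class satisfies Assumption 1 with $B=1$ and $v=2$.

Together, Theorems 1 and 2 give the exponential rate of the sample complexity. For convex classes with $\varepsilon=0$ and fixed $B$ and $v$, any fixed accuracy is reached with $O(T^2(4/3)^T)$ paths. For each $b\in(1,4/3)$, the loss with $b^T$ paths can remain above a positive constant that depends only on $b$.

**Theorem 3 (Exact base for nonconvex classes).** For every $\theta\in(1,2)$, there are $c,n_0>0$ such that the following holds for all $T\ge2$ and $n\ge n_0$. There are a stopping problem and two-element classes $\mathcal H_t\ni C_t$ for which, with probability at least $1/3$,

$$
\mathcal L(\hat h)\ge c\min\{1,\theta^Tn^{-1/2}\}.
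$$

### 4.3 Extension to Diffusions and Standard Bases

We now fix the dynamics and the regressors in advance and choose only the payoffs.

**Assumption 3.** The states are $X_t=Z_{t/T}$, where $(Z_s)_{0\le s\le1}$ is a Markov process on a Borel set $E\subseteq\mathbb R^d$ and $Z_s\to Z_1$ in probability as $s\uparrow1$. Every regression uses the same finite-dimensional vector space $\mathcal H$ of bounded continuous functions on $E$. This space contains the constants and has dimension at least two. No nonzero element of $\mathcal H$ vanishes on a set of positive probability under the law of $Z_1$.

The last condition holds if $E$ is open and connected, $Z_1$ has a density, and the basis is real analytic. Indeed, the zero set of a nonzero analytic function is Lebesgue null. Assumption 3 thus covers geometric Brownian motion with the basis used by Longstaff and Schwartz: a constant and finitely many weighted Laguerre polynomials $e^{-x/2}L_j(x)$.

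**Theorem 4 (Instability with fixed dynamics and regressors).** Under Assumption 3, there are $c,K>0$ such that, for every $T$, there are payoffs $g_t:E\to[\frac14,\frac12]$ with the following properties. The continuation values satisfy

$$
\sup_{t<T}\,\sup_{x\in E}\big|C_t(x)-\tfrac12\big|\le e^{-cT}.
$$

Nevertheless, for every $n$, with probability at least $1-KTe^{-cn}$,

$$
\mathcal L(\hat h)\ge\tfrac1{12}-e^{-cT}.
$$

The proof uses the ability of the basis to extrapolate from one region to another. Local averaging cannot do this, and it is stable. The next proposition is the analogue for LS of the stability of averagers in value iteration (Gordon, 1995). It shows that the last condition in Assumption 3 cannot simply be dropped.

**Proposition 2 (Stability of piecewise constant regression).** Let $n=\infty$. Suppose that each $\mathcal H_t$ consists of all functions that are constant on the cells of a finite partition into sets of positive probability. If $\sup_x|h_t^*(x)-C_t(x)|\le\varepsilon$ for some $h_t^*\in\mathcal H_t$ at every date, then $\mathcal L(\hat h)\le2T\varepsilon$.

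## 5 Numerical Illustration

The mechanism can be checked by hand with three states. State $o$ is absorbing, while states $1$ and $2$ swap at every date. Consider a put with strike $2$ on the underlying

$$
S_t=1.1^{-t}\phi(X_t)\quad(t<T),\qquad S_T=1.1^{-T}W(X_T),
$$

with exact regression on $1$ and $S_t$. The table defines $\phi$ and $W$, together with the function $D$ that satisfies $W(X_{t+1})=1.1\,D(X_t)$.

| State | Probability | $\phi$ | $D$ | Fit of $D$ on $1,\phi$ | LS decision | $W$ |
|---|---|---|---|---|---|---|
| $o$ | 0.90 | 0.11 | 0 | $6/455\approx0.013$ | continue | 0 |
| $1$ | 0.05 | 1.21 | 1 | $563/455\approx1.237$ | exercise | 1.21 |
| $2$ | 0.05 | 0.66 | 1.1 | $569/910\approx0.625$ | continue | 1.1 |

Suppose that the cash flow from date $t+1$ is $2-1.1^{-(t+1)}W(X_{t+1})$, which equals $2-1.1^{-t}D(X_t)$. LS then exercises where the fit of $D$ is at least $\phi$, which happens only in state $1$. The new cash flow is $2-1.1^{-t}W(X_t)$, so the pattern repeats back to date $0$.

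For every $T$, LS therefore earns $2-\mathbb EW=1.8845$. At $T=250$, the optimal value and all continuation values are within $6\times10^{-11}$ of the constant $2$.

## 6 Conclusion

The exponential dependence on the horizon in error bounds for the Longstaff–Schwartz algorithm cannot be removed. Its exact base is $2/\sqrt3$ for convex classes and $2$ for arbitrary classes. Regressing realized cash flows can therefore require exponentially more paths than regressing estimated values. Exponential amplification also occurs with standard diffusions and bases.

**Scope and limitations.** We determine the exponential bases but not the subexponential factors. The lower bounds are worst-case results. The underlying in Theorem 2 is not a martingale, and the payoffs in Theorem 4 are time dependent and discontinuous. We make no claim of instability for the ordinary put in the Black–Scholes model. Finding conditions on the payoff that make LS stable remains open.

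## Appendix A: Proof of Proposition 1

In this appendix, $c$ denotes a universal constant that may change from line to line.

We use Theorem 6 of Maurer and Pontil (2009). Let $\mathcal F$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a sup-norm $1/n$-cover of size at most $N$, where $n\ge16$. Then, with probability at least $1-\alpha'$,

$$
PF-P_nF\le c\Big(\sqrt{\mathrm{Var}_n(F)\,L/n}+L/n\Big)\quad\text{for all }F\in\mathcal F. \tag{2}
$$

Here $L=\log(10N/\alpha')$, and $\mathrm{Var}_n$ is the sample variance.

**Covering numbers.** Fix $t$ and $2n$ paths. By Sauer's lemma, the decisions $\mathbf 1\{g_s\ge h_s\}$ form at most $(2n+1)^v$ patterns on these paths at each date $s$. The vector of responses $Y_{t+1}^h$ therefore takes at most $(2n+1)^{vT}$ values.

Next, compare $h_t$ on each path with a grid of spacing $B/n$ in $[-B,B]$. Sauer's lemma gives at most $(2n+1)^{2v}$ patterns. Two functions with the same pattern differ by at most $B/n$ on every path.

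Both $f^{(1)}$ and $f^{(2)}$ are $4B$-Lipschitz in the value of $h_t$ and satisfy

$$
|f|\le4B|h_t-h_t^*|\le8B^2.
$$

Put $F=f/(8B^2)$. The classes $\{(1+F)/2\}$, $\{(1-F)/2\}$ and $\{1-F^2\}$ then have $1/n$-covers of size at most $N=(2n+1)^{v(T+2)}$.

**Deviation bound.** Apply (2) to these three classes, for both types of $f$ and all $t$, with $\alpha'=\alpha/(6T)$. The first two classes give

$$
|PF-P_nF|\le c\Big(\sqrt{P_nF^2\,L/n}+L/n\Big).
$$

Since $F^4\le F^2$, the third class bounds $P_nF^2-PF^2$ by the same expression. Hence $P_nF^2\le2PF^2+cL/n$. Substituting and rescaling,

$$
|Pf-P_nf|\le c\Big(B\|h_t-h_t^*\|_t\sqrt{L/n}+B^2L/n\Big).
$$

Finally, $L\le c(vT\log n+\log(1/\alpha))$. The claim follows for a large enough $c_0$ in (1). ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Where $g_t\ge h_t$, the rule stops, so

$$
V_t-V_t^h=(C_t-g_t)_+\le(C_t-h_t)_+.
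$$

Where $g_t<h_t$, it continues, so

$$
V_t-V_t^h\le\max(h_t,C_t)-C_t^h=(C_t-h_t)_++(h_t-C_t^h).\qquad∎
$$

### B.2 Proof of Lemma 2

**Part 1.** For real $a$ and $b$, the number $a_++b_+$ is one of $0$, $a$, $b$ and $a+b$. Moreover,

$$
a^2+ab+b^2=\tfrac34a^2+\big(b+\tfrac a2\big)^2=\tfrac34b^2+\big(a+\tfrac b2\big)^2=\tfrac34(a+b)^2+\tfrac14(a-b)^2 .
$$

Thus $(a_++b_+)^2\le\frac43\big((a+b)^2-ab\big)$. Integration gives

$$
\|a_++b_+\|^2\le\tfrac43\big(d^2-\langle a,b\rangle\big). \tag{3}
$$

By hypothesis,

$$
\|a\|^2\le d^2-2\langle a,b\rangle\le d^2+2r\|a\|+2r^2.
$$

Hence $(\|a\|-r)^2\le d^2+3r^2$, and so $\|a\|\le d+3r$. It follows that

$$
d^2-\langle a,b\rangle\le d^2+rd+4r^2\le(d+2r)^2.
$$

Combining this with (3) proves the claim.

**Part 2.** Since $\|a\|\le d+\|b\|$, the hypothesis gives $(\|b\|-r/2)^2\le(d+r/2)^2+r^2$. Hence $\|b\|\le d+2r$.

Pointwise, $a_+\le|a+b|+(-b)_+$, so $a_++b_+\le|a+b|+|b|$. Therefore $\|a_++b_+\|\le2d+2r$. ∎

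### B.3 Proof of Theorem 1

Work on the event of Proposition 1. Let $\Delta_t=\|V_t-V_t^{\hat h}\|_t$, so that $\Delta_T=0$. Fix $t<T$ and set

$$
a=h_t^*-\hat h_t,\qquad b=\hat h_t-C_t^{\hat h},\qquad d=\|a+b\|_t.
$$

Conditional Jensen gives $\|C_t-C_t^{\hat h}\|_t\le\Delta_{t+1}$. Together with Assumption 2 and Lemma 1, this yields

$$
d\le\Delta_{t+1}+\varepsilon,\qquad\Delta_t\le\|a_++b_+\|_t+\varepsilon. \tag{4}
$$

Evaluate $f^{(1)}$ and $f^{(2)}$ at $h=\hat h$. Conditioning on $X_t$ shows that

$$
Pf^{(1)}=\langle a,b\rangle_t,\qquad Pf^{(2)}=\|b\|_t^2-d^2.
$$

If $\mathcal H_t$ is convex, first-order optimality of $\hat h_t$ in the direction of $h_t^*$ gives $P_nf^{(1)}\ge0$. Proposition 1 then gives the hypothesis of Lemma 2(1). For an arbitrary class, optimality gives $P_nf^{(2)}\le0$, and Proposition 1 gives the hypothesis of Lemma 2(2).

In either case, (4) implies

$$
\Delta_t\le\rho\Delta_{t+1}+(1+\rho)\varepsilon+2\rho r\le\rho\Delta_{t+1}+2\rho(\varepsilon+r).
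$$

Iterating,

$$
\mathcal L(\hat h)\le\Delta_0\le\frac{2\rho}{\rho-1}\,\rho^T(\varepsilon+r).
$$

The prefactor is less than $15$ for both values of $\rho$. When $n=\infty$, the optimality conditions hold directly under $P$, so the argument applies with $r=0$. ∎

### B.4 Proof of Proposition 2

Let $\Pi$ denote averaging over the cells at date $t$, and let $M=\sup(V_{t+1}-V_{t+1}^{\hat h})$. The function $D=C_t-C_t^{\hat h}$ takes values in $[0,M]$, and so does $\Pi D$. Also, $|C_t-\Pi C_t|\le2\varepsilon$. Since $\hat h_t=\Pi C_t-\Pi D$,

$$
a:=C_t-\hat h_t\in[-2\varepsilon,M+2\varepsilon],\qquad b:=D-a\le M+2\varepsilon.
$$

Lemma 1 now gives

$$
V_t-V_t^{\hat h}\le\max(0,a,b,D)\le M+2\varepsilon.
$$

Backward induction completes the proof. ∎

## Appendix C: Proofs of the Sharp Lower Bounds

### C.1 A Self-Reproducing Error Profile

Increasing $\theta$ only strengthens Theorem 2. We may therefore assume that $\theta=2^{k/m}<2/\sqrt3$ for integers $0<k<m$.

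The state space consists of a cycle $\{0,\dots,m-1\}$ and one further state $o$. The dynamics are $X_{t+1}=\sigma(X_t)$, where

$$
\sigma(j)=j+k\bmod m,\qquad\sigma(o)=o.
$$

The initial law $\mu_p$ gives mass $1-p$ to $o$ and mass $p/m$ to each cycle state. It is invariant under $\sigma$.

Let $A=\{0,\dots,k-1\}$. For a parameter $u$ chosen below, define

$$
D(j)=2^{j/m},\quad D(o)=0,\qquad
\phi(x)=\begin{cases}2D(x)&x\in A,\\ D(x)/2&x\in\{k,\dots,m-1\},\\ u&x=o.\end{cases}
$$

Let $W=\phi$ on $A$ and $W=D$ elsewhere. Considering the cases $j+k<m$ and $j+k\ge m$ shows that $W(\sigma(j))=2^{(j+k)/m}$. Thus

$$
W\circ\sigma=\theta D. \tag{5}
$$

Note also that $1\le W\le3$ on the cycle and $W(o)=0$.

For a law $\nu$ with full support, let $\Pi_\nu$ be the $L^2(\nu)$ projection onto $\mathrm{span}\{1,\phi\}$.

**Lemma 3.** There are $u\in(0,\frac32)$, $p\in(0,\frac14)$, and a closed sup-norm ball $\mathcal N$ of probability vectors, centered at $\mu_p$ and of positive radius, with the following properties. Every $\nu\in\mathcal N$ has full support, gives the cycle mass less than $\frac13$, and satisfies

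$$
\Pi_\nu D>\phi\ \text{ on }A,\qquad\Pi_\nu D<\phi\ \text{ outside }A.
$$

*Proof.* Write $\mathbb E_U$ for the uniform average over the cycle. Summing geometric series gives

$$
\frac{\mathbb E_U[D^2\mathbf 1_A]}{\mathbb E_U[D^2]}=\frac{\theta^2-1}{3}<\frac19 .
$$

Consequently,

$$
\mathbb E_U[\phi(D-\phi)]=-2\,\mathbb E_U[D^2\mathbf 1_A]+\tfrac14\mathbb E_U[D^2\mathbf 1_{A^c}]>0. \tag{6}
$$

The values of $\phi$ on the cycle do not depend on $u$ and are not all equal. Hence

$$
\kappa(u)=\frac{\mathbb E_U[(\phi-u)D]}{\mathbb E_U[(\phi-u)^2]}
$$

is continuous in $u$. By (6), $\kappa(0)>1$. The function $\kappa(u)(\frac32-u)$ therefore exceeds $\frac32$ at $u=0$, and it vanishes at $u=\frac32$. Choose $u\in(0,\frac32)$ where it equals $\frac32$.

The line $y\mapsto\kappa(u)(y-u)$ then has slope greater than one and crosses the diagonal at $y=\frac32$. We have $\phi\ge2$ on $A$ and $\phi<\frac32$ elsewhere. So $\kappa(u)(\phi-u)$ lies strictly above $\phi$ on $A$ and strictly below it elsewhere.

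Put $z=\phi-u$. Both $z$ and $D$ vanish at $o$. The regression of $D$ on $1$ and $z$ under $\mu_p$ therefore has slope

$$
\kappa_p=\frac{\mathbb E_U[zD]-p\,\mathbb E_Uz\;\mathbb E_UD}{\mathbb E_U[z^2]-p(\mathbb E_Uz)^2}
$$

and intercept $p(\mathbb E_UD-\kappa_p\mathbb E_Uz)$. As $p\downarrow0$, these converge to $\kappa(u)$ and $0$. The required strict inequalities thus hold for $\mu_p$ when $p$ is small. Fix such a $p<\frac14$. By continuity in $\nu$, all the claims hold on a small ball around $\mu_p$. ∎

### C.2 Proof of Theorem 2

Fix the objects of Lemma 3. By compactness, there are $R\ge3$ and $\nu_{\min}>0$ such that, for every $\nu\in\mathcal N$, the functions $\phi$, $W$ and $|\Pi_\nu D|$ are at most $R$, and $\min_x\nu(x)\ge\nu_{\min}$. All constants below depend only on $\theta$.

Let $\nu_t$ be the empirical law of $X_t$, and let $\mathcal E$ be the event $\nu_0\in\mathcal N$. Its probability tends to one as $n\to\infty$ and does not depend on $T$. The map $\sigma$ is a permutation that preserves $\mu_p$. On $\mathcal E$, we therefore have $\nu_t\in\mathcal N$ throughout the deterministic evolution.

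**Propagation.** Fix a date $T'$ and a number $0<\delta\le\theta^{-T'}/(4R)$. Define

$$
g_t=\tfrac12-\delta\theta^{T'-t}\phi\quad(t<T'),\qquad g_{T'}=\tfrac12-\delta W,\qquad S_t=1-g_t(X_t).
$$

These payoffs lie in $[\frac14,\frac12]$. For $t<T'$, the regressors $1$ and $S_t$ span the same space as $1$ and $\phi$.

We claim that, on $\mathcal E$, if the identity

$$
Y_t^{\hat h}=\tfrac12-\delta\theta^{T'-t}W(X_t) \tag{7}
$$

holds at $t=T'$, then it holds at every $t\le T'$. Suppose that it holds at $t+1$. By (5), the response at date $t$ is $\frac12-\delta\theta^{T'-t}D(X_t)$. Hence

$$
\hat h_t=\tfrac12-\delta\theta^{T'-t}\,\Pi_{\nu_t}D\in[\tfrac14,\tfrac34].
$$

By Lemma 3, $g_t\ge\hat h_t$ exactly on $A$. The definition of $W$ now gives (7) at $t$.

**Approximation error.** Take $T'=T$ and

$$
\delta=\min\{\varepsilon/R,\ \theta^{-T}/(4R)\}.
$$

All payoffs are at most $\frac12$, and $g_T\ge\frac12-\varepsilon$. Hence $|C_t-\frac12|\le\varepsilon$.

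Identity (7) holds at $T$ by definition. On $\mathcal E$, LS therefore earns $\frac12-\delta\theta^T\mathbb E_{\mu_p}W$, whereas waiting until $T$ earns $\frac12-\delta\,\mathbb E_{\mu_p}W$. Since $\mathbb E_{\mu_p}W\ge p$,

$$
\mathcal L(\hat h)\ge p\delta(\theta^T-1)\ge\frac{p(1-\theta^{-1})}{4R}\min\{1,\theta^T\varepsilon\}.
$$

For large $n$, the event $\mathcal E$ has probability at least $9/10$. For $n=\infty$, the same argument applies with $\nu_t=\mu_p$.

**Sampling error.** Take $T'=T-1$. Add to the terminal state an independent symmetric coin $\xi\in\{-\frac14,\frac14\}$, and let the terminal payoff be

$$
g_T(X_T)=\tfrac12+\xi\,\mathbf 1\{X_{T-1}=0\}.
$$

This is a function of the terminal state because $\sigma$ is invertible. Its conditional mean is $\frac12$, and all earlier payoffs are at most $\frac12$. Hence $C_t\equiv\frac12$ for every $t<T$.

Let $\Xi=\sum_{i=1}^n\xi^i\,\mathbf 1\{X^i_{T-1}=0\}$. This is a sum of independent, centered, nondegenerate variables whose common law does not depend on $T$. By the central limit theorem, there are $c_1,c_2>0$ such that

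$$
\mathcal E'=\mathcal E\cap\{-c_2\sqrt n\le\Xi\le-c_1\sqrt n\}
$$

has probability at least $1/3$ for all large $n$. Set

$$
\delta=\min\Big\{\frac{c_1}{R\sqrt n},\ \frac{\theta^{-(T-1)}}{4R}\Big\}.
$$

At date $T-1$, the regressors span the same space as $1$ and $W$. Let $\bar W$ and $s_W^2$ be the mean and variance of $W$ under $\nu_{T-1}$. The least-squares fit is

$$
\hat h_{T-1}(x)=\frac12+\frac{\Xi}{n}\Big[1+\frac{(W(0)-\bar W)(W(x)-\bar W)}{s_W^2}\Big]. \tag{8}
$$

On $\mathcal E$, the cycle has mass less than $\frac13$, so $\bar W<1$. The bracket is therefore at least one on the cycle. On $\mathcal E'$, every cycle state satisfies

$$
\hat h_{T-1}\le\tfrac12-R\delta\le g_{T-1},
$$

and LS stops there. At $o$, both decisions pay exactly $\frac12$. Thus (7) holds at $T'=T-1$, and propagation gives

$$
\mathcal L(\hat h)=\delta\theta^{T-1}\,\mathbb E_{\mu_p}W\ge c\min\{1,\theta^Tn^{-1/2}\}.
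$$

The bracket in (8) is bounded uniformly over $\mathcal N$. On $\mathcal E'$, we therefore also have $\sup|\hat h_{T-1}-\frac12|=O(n^{-1/2})$. In particular, this fit lies in $[0,1]$ for large $n$.

**Comparison with TvR.** In either construction, let $e_t=\|\tilde h_t-\frac12\|_{L^2(\nu_t)}$. For $t<T$, the inequality $g_t\le\frac12$ implies

$$
\big|\max(g_t,\tilde h_t)-\tfrac12\big|\le\big|\tilde h_t-\tfrac12\big|.
$$

Least squares fixes constants and is nonexpansive in the empirical norm. Hence $e_0\le e_1\le\dots\le e_{T-1}$.

On $\mathcal E$, it follows that $|\tilde h_t-\frac12|\le\nu_{\min}^{-1/2}e_{T-1}$ at every state and date. Every early stop by TvR therefore pays at least $\frac12-\nu_{\min}^{-1/2}e_{T-1}$.

In (a), $\tilde h_{T-1}=\hat h_{T-1}$, so $e_{T-1}=O(n^{-1/2})$ on $\mathcal E'$, and reaching $T$ pays $\frac12$ in conditional mean. In (b), $e_{T-1}\le\varepsilon$, and reaching $T$ pays at least $\frac12-\varepsilon$. The optimal value is at most $\frac12$ in both cases, so the bounds on $\mathcal L(\tilde h)$ follow. ∎

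### C.3 Proof of Theorem 3

Choose $\theta'\in(\theta,2)$. Let the state be constant before $T$, and let the terminal payoff be $\frac12+\xi$, with $\xi$ as above. By the central limit theorem, there is $c_1>0$ such that $P_n\xi<-c_1/\sqrt n$ with probability at least $1/3$ for all large $n$. Put

$$
\delta=\min\{c_1/\sqrt n,\ \theta^{-(T-1)}/4\},\qquad d_t=\delta\theta^{T-1-t},
$$

and, for $t<T$,

$$
g_t=\tfrac12-d_t,\qquad\mathcal H_t=\big\{\tfrac12,\ \tfrac12-(\theta'/\theta)d_t\big\}.
$$

Then $C_t=\frac12\in\mathcal H_t$. LS stops whenever it selects the lower element of $\mathcal H_t$.

On the event above, the mean response at $T-1$ is below $\frac12-\delta$, so the lower element is selected. Suppose now that LS stops at $t+1$. The response at $t$ is then the constant $\frac12-d_{t+1}$. Its distance from the upper element is $d_{t+1}$, and its distance from the lower element is $(\theta'-1)d_{t+1}<d_{t+1}$. So LS also stops at $t$.

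By induction, $\mathcal L(\hat h)=d_0\ge c\min\{1,\theta^Tn^{-1/2}\}$. ∎

## Appendix D: Diffusions and Standard Bases

Let $\mu$ be the law of $Z_1$, and let $\Pi$ be the $L^2(\mu)$ projection onto $\mathcal H$. By Assumption 3, the $L^2(\mu)$ seminorm is a norm on $\mathcal H$. Since $\mathcal H$ is finite dimensional, this norm is equivalent there to the sup norm.

### D.1 Amplification with a Frozen State

We first construct a finite sequence of decisions that increases a constant error when the state does not move. Its refitting steps are the iterative imputation scheme of Healy and Westmacott (1956).

**Lemma 4.** There are an integer $k$, numbers $\Lambda\in(1,2]$ and $\eta\in(0,1)$, sets $A_1,\dots,A_k$ with $\mu$-null boundaries, and functions $\ell_1,\dots,\ell_k\in\mathcal H$ with values in $[\frac12,2]$, such that the following holds. Define

$$
D_0=1,\qquad D_j=\ell_j\mathbf 1_{A_j}+D_{j-1}\mathbf 1_{A_j^c}.
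$$

Then $A_k=E$, $\ell_k\equiv\Lambda$, and for every $j$,

$$
\Pi D_{j-1}\ge\ell_j+\eta\ \text{ on }A_j,\qquad\Pi D_{j-1}\le2\ \text{ on }E.
$$

*Proof.* Take a nonconstant $q\in\mathcal H$. By Assumption 3, every level set of $q$ is $\mu$-null. After an affine rescaling of $q$, the sets

$$
G=\{q<-1\},\qquad G'=\{q>2\}
$$

both have positive measure. Their boundaries lie in level sets of $q$ and are therefore null.

A *move* $(A,f)$, with $f\in\mathcal H$, replaces a bounded function $e$ by $f\mathbf 1_A+e\mathbf 1_{A^c}$. Its *margin* is $\inf_A(\Pi e-f)$. Starting from $e=0$, perform the following moves, where $e$ always denotes the current function and $\zeta\ge0$:

1. $(G,q)$, once;
2. $(E\setminus G,\ \Pi e-\zeta)$, $N$ times;
3. $(G',1)$, once;
4. $(E\setminus G',\ \Pi e-\zeta)$, $N'$ times;
5. $(E,\frac12)$, once.

First take $\zeta=0$. Step 1 has margin at least $1$.

During step 2, the function has the form $e=q+w\mathbf 1_{E\setminus G}$ with $w\in\mathcal H$, and each move replaces $w$ by $\Pi(w\mathbf 1_{E\setminus G})$. No nonzero $w\in\mathcal H$ vanishes almost everywhere on $G$. By finite dimensionality, this linear map on $\mathcal H$ has $L^2(\mu)$ norm less than one. Hence $\Pi e\to q$ uniformly as $N\to\infty$. Fix $N$ so that $\Pi e\ge\frac32$ on $G'$ after step 2. Step 3 then has margin at least $\frac12$.

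After the first move of step 4, we have $e=1+w\mathbf 1_{E\setminus G'}$ with $w\in\mathcal H$. The same argument gives $\Pi e\to1$ uniformly. Fix $N'$ so that $\Pi e\ge\frac34$ after step 4. Step 5 then has margin at least $\frac14$.

Now keep $N$ and $N'$ fixed and take $\zeta>0$ small. Each of the finitely many functions above changes by $O(\zeta)$ in sup norm, and the moves in steps 2 and 4 have margin exactly $\zeta$. All margins are therefore at least $\zeta$.

Call the resulting moves $(A_j,f_j)$ and the resulting functions $e_j$, for $j=1,\dots,k$. For small $\beta>0$, set $\ell_j=1+\beta f_j$. Then

$$
D_j=1+\beta e_j,\qquad\Pi D_j=1+\beta\,\Pi e_j.
$$

All the claims hold with $\eta=\beta\zeta$ and $\Lambda=1+\beta/2$. ∎

### D.2 Proof of Theorem 4

**Allowing the state to move.** Define $\Psi_1=1$ and

$$
\Psi_{j+1}(x_1,\dots,x_j)=\begin{cases}\ell_j(x_j)&x_j\in A_j,\\ \Psi_j(x_1,\dots,x_{j-1})&x_j\notin A_j.\end{cases}
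$$

Each $\Psi_j$ is bounded and satisfies $\Psi_j(x,\dots,x)=D_{j-1}(x)$. It is continuous at $(x,\dots,x)$ for $\mu$-almost every $x$.

Let $\psi$ be a vector of basis functions for $\mathcal H$. The projection $\Pi D_{j-1}$ is determined by the invertible matrix $\int\psi\psi^\top d\mu$ and the vector $\int\psi D_{j-1}\,d\mu$. Choose $\omega>0$ so that, for every $j\le k$, perturbing their entries by at most $\omega$ preserves invertibility and changes the fitted function by less than $\eta$ in sup norm.

As $s_1,\dots,s_j\to1$, the continuous mapping theorem and boundedness give

$$
\mathbb E\big[\psi(Z_{s_j})\psi(Z_{s_j})^\top\big]\to\int\psi\psi^\top d\mu,
\qquad
\mathbb E\big[\psi(Z_{s_j})\Psi_j(Z_{s_1},\dots,Z_{s_{j-1}})\big]\to\int\psi D_{j-1}\,d\mu. \tag{9}
$$

Fix $w_0\in(0,1)$ so that all these entries are within $\omega/2$ of their limits whenever the times lie in $[1-w_0,1]$. None of these choices depends on $T$.

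**The payoffs.** Let $M=\lfloor w_0T/k\rfloor$ and $\delta=\Lambda^{-M}/12$. Then $\delta\le e^{-cT}$ for every $c\le(w_0/k)\log\Lambda$.

Set $g_T=\frac12-\delta$. For $0\le b<M$ and $1\le j\le k$, set

$$
g_{T-bk-j}=\tfrac12-\delta\Lambda^b\big(\ell_j\mathbf 1_{A_j}+3\cdot\mathbf 1_{A_j^c}\big).
$$

For $t<T-Mk$, set $g_t=\frac14$. All payoffs lie in $[\frac14,\frac12]$. Waiting until $T$ earns $\frac12-\delta$, so every $C_t$ takes values in $[\frac12-\delta,\frac12]$.

**The sampling event.** For each pair $(b,j)$, consider the empirical versions of the expectations in (9) at the times $s_i=(T-bk-i)/T$. They are averages of fixed bounded functions of independent paths, and there are at most $T$ pairs. By Hoeffding's inequality and a union bound, all their entries are within $\omega/2$ of their means with probability at least $1-KTe^{-cn}$, after decreasing $c$ if needed. We work on this event.

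**The decisions of LS.** We show by induction on $b$ that

$$
Y^{\hat h}_{T-bk}\equiv\tfrac12-\delta\Lambda^b,\qquad0\le b\le M. \tag{10}
$$

This holds for $b=0$. Suppose that it holds for some $b<M$, and that the stopping sets at the dates $T-bk-i$ are $A_i$ for all $1\le i<j$. The response at date $T-bk-j$ is then

$$
\tfrac12-\delta\Lambda^b\,\Psi_j(X_{T-bk-1},\dots,X_{T-bk-j+1}).
$$

Since $\mathcal H$ contains the constants, the fit is $\frac12-\delta\Lambda^b\hat a$, where $\hat a$ is the least-squares fit of $\Psi_j$. By the choice of $\omega$,

$$
\sup_E|\hat a-\Pi D_{j-1}|<\eta.
$$

Lemma 4 gives $\hat a>\ell_j$ on $A_j$ and $\hat a<3$ everywhere. The stopping set at this date is therefore exactly $A_j$. At $j=k$, LS stops everywhere with payoff $\frac12-\delta\Lambda^{b+1}$. This proves (10).

Taking $b=M$, the cash flow from date $T-Mk$ is $\frac12-\frac1{12}$. Any earlier stop pays only $\frac14$. Whatever the earlier regressions return, LS thus earns at most $\frac5{12}$. The optimal value is at least $\frac12-\delta$, so

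$$
\mathcal L(\hat h)\ge\tfrac1{12}-\delta\ge\tfrac1{12}-e^{-cT}.\qquad∎
$$
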